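# Sequential Selection against an Opponent That Forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy tested against an adaptive opponent is judged by its chance of winning the next game. Lyu and Xu showed that verifying a strategy with margin $\Delta$ at tolerance $\varepsilon$ takes of order $1/(\varepsilon\Delta^2)$ practice games, provided that a repaired weakness never reopens. They asked how the size and frequency of such recoveries affect the problem. We determine the minimax budget, up to universal constants and with no logarithmic gap, when the win probability may recover at most $r$ times and rise by at most $R$ in total. Frequency has a linear cost. Size has four regimes, and in one of them the budget grows as $R^{2/3}$. The lower bound comes from an opponent that masks its dips by reacting to the outcomes. The matching procedure tests for autocorrelation. For fixed $\varepsilon$ and $R$, the optimal budget is of order $\Delta^{-8/3}$. Every procedure for which wins can only encourage selection, including that of Lyu and Xu, needs order $\Delta^{-3}$. Against an opponent that fixes its win probabilities in advance, the order is $\Delta^{-5/2}$.

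## 1 Introduction

Repairs do not always last. A retrained model can lose a patch, and a detector fitted to recent data can forget an old attack. A strategy tested against such an opponent may fail for a while and then work again. Its record can be excellent even though it has stopped working at the moment it is chosen.

Lyu and Xu [1] formalized selection against an adaptive opponent. The *value* $V_n$ of a strategy is its probability of winning game $n+1$, given the first $n$ games. The player stops at a time $\tau$ and then selects the strategy or abstains. A selection is correct if $V_\tau$ is at least a target $q$.

**Definition 1.1** (following [1]). A procedure is *$\varepsilon$-valid* on a class of environments if, in each of them, it selects incorrectly with probability at most $\varepsilon$. It is *$(N,\varepsilon)$-successful* on the class if, in each of them, it selects correctly within $N$ games with probability at least $1-\varepsilon$.

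The guarantees in [1] assume *persistence*: a value that has fallen below $q$ does not return above $q$ while the strategy is in use. Section 7 of that paper leaves open how far this assumption can be relaxed. We answer the following question.

> **(Q)** How many practice games does verification need when recoveries are limited only in number or in total size?

### 1.1 Main results and ideas

Let $\Delta$ be the initial margin above the target, and put
$$v=q(1-q),\qquad B=\frac{v}{\Delta^2},\qquad \omega=\frac{\log(1/\varepsilon)}{\varepsilon}.$$
Suppose that validity is required against every opponent that allows at most $r$ recoveries and a total rise of at most $R$. Theorems 4.1 and 4.2 show that the minimax budget is
$$N^\star\asymp\frac B\varepsilon\,\Psi,\qquad \Psi=1+\min\left\{r,\ \frac R\Delta,\ \Bigl(\frac R\Delta\Bigr)^{2/3}\omega^{1/3}+\frac Rv\right\}.\tag{1.1}$$
The margin must also last for this order of games, or no budget suffices. The case $r=0$, $R=\infty$ is Theorem 3.2 of [1].

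If only frequency is limited, then $\Psi=r+1$. If only size is limited, there are four regimes.

| Total rise $R$ | Order of $\Psi$ |
|---|---|
| $R\le\Delta$ | $1$ |
| $\Delta\le R\le\omega\Delta$ | $R/\Delta$ |
| $\omega\Delta\le R\le\omega v^3/\Delta^2$ | $(R/\Delta)^{2/3}\omega^{1/3}$ |
| $R\ge\omega v^3/\Delta^2$ | $R/v$ |

The verification rule of [1], called SPAR, can be retuned to attain the factor $1+\min\{r,R/\Delta\}$. Theorem 3.2 shows that no rule does better if additional wins can only encourage it to select. Such rules lose a factor as large as $v/\Delta$.

Here is the informal reason for (1.1). To defeat a privately randomized stopping time, the opponent keeps the posterior probability of a below-target value at a few times $\varepsilon$. This posterior changes by a constant factor in about $B$ games, so maintaining it for $N$ games takes about $\varepsilon N/B$ dips. Each dip costs one recovery and a rise of order $\Delta$. This gives the first two terms in the minimum.

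A large number of dips leaves positive autocorrelation in the outcomes. An adaptive opponent can cancel it by lowering the value after wins and raising it after losses, but these corrections also use up $R$. Correcting to relative accuracy $\eta$ costs a rise of order $\varepsilon\Delta N/(\eta B)$ and reveals information of order $\eta^2\varepsilon^2N/B$. Equating these quantities with $R$ and $\log(1/\varepsilon)$ gives the exponent $2/3$. Exact correction costs order $\varepsilon\Delta^2$ per game, which gives the term $R/v$.

### 1.2 Related work

- **Selection and certification.** The model and the persistent case are due to [1]. Random timing comes from selective prediction [2, 3]. Singh [4] studies an adversary that remains dormant until it observes certification. Our opponent never learns when the player stops.

- **Masking a hidden state.** The closest construction is that of Wu [5], who bounds detection delay when the best predictor switches a limited number of times. That construction balances a hidden label using its posterior and redraws the label when the posterior concentrates. Example 3.1 uses the same device. Earlier relatives are Ritov's data-dependent prior for a change point [6] and inconspicuous insider trading [7]. Our lower bound also charges for the balancing and optimizes its accuracy. The resulting tradeoff resembles the two-thirds law for transaction costs [8].

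- **Nonstationary means.** Variation budgets are standard in online optimization [9], where performance is cumulative. Sahu and Wells [10] study inference about current effects under smoothness assumptions. Here the value may jump after the last observation.

- **Quadratic tests.** Weighted sums of autocorrelations are classical test statistics [11]. We modify one so that its guarantee survives feedback from the outcomes. Our oblivious bounds follow Ingster's method [12]. Canonne et al. [13] separate adaptive from oblivious adversaries in a different problem, mean testing with contaminated samples.

**Notation.** We write $[x]_+=\max\{x,0\}$, and $\mathrm{kl}$ for Bernoulli relative entropy. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise. Throughout,
$$\tfrac12<q<1,\qquad w=1-q,\qquad 0<\Delta\le w/8,\qquad 0<\varepsilon\le1/16.$$
These are the parameter ranges of [1]. They give $v\le w\le2v$ and $\Delta\le v/4$.

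**Organization.** Section 2 defines the problem. Section 3 constructs the opponent and treats monotone rules. Section 4 gives the optimal procedure and the minimax bounds, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 The experiment

There is one strategy, with outcomes $Z_n\in\{0,1\}$. An *environment* specifies each $V_n\in[0,1]$ as a function of $Z_{1:n}$, and
$$\mathbb P(Z_{n+1}=1\mid Z_{1:n})=V_n.\tag{2.1}$$
A procedure makes its decisions from the past outcomes and a private seed. We regard the outcomes as continuing after the procedure stops, so the whole sequence is independent of the seed.

This is the outcome-only experiment of [1]. The proofs of Theorems 3.2(a) and 4.1 use only the conditional-mean property (2.1), so they also apply when games reveal further observations.

### 2.2 Classes of environments

The *number of recoveries* of a path is the supremum of the integers $k$ for which there are times $s_1<t_1<\dots<s_k<t_k$ with $V_{s_i}<q<V_{t_i}$. Its *total rise* is
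$$\sum_{n\ge1}[V_n-V_{n-1}]_+ .$$
Upward moves count on both sides of the target.

For $r\in\{0,1,\dots,\infty\}$ and $R\in[0,\infty]$, let $\mathcal E(r,R)$ contain the environments that almost surely have at most $r$ recoveries and total rise at most $R$. Falls are unrestricted. The persistent class of [1] is $\mathcal E(0,\infty)$.

For $\lambda\ge0$, let $\mathcal S(\Delta,\lambda)$ contain all environments with
$$V_0\ge q+\Delta,\qquad V_n\ge V_{n-1}-\lambda\quad(n\ge1).$$
One of them is the *baseline*, whose values are $p_n=[q+\Delta-\lambda n]_+$. We read $\Delta/0$ as $\infty$.

### 2.3 The minimax budget

Let $N^\star$ be the least $N$ for which some procedure is $\varepsilon$-valid on $\mathcal E(r,R)$ and $(N,\varepsilon)$-successful on $\mathcal S(\Delta,\lambda)$. Set $N^\star=\infty$ if there is no such $N$. Procedures may know all the parameters.

Our lower bounds use success only at the baseline. The rates therefore hold for every success class between the baseline and $\mathcal S(\Delta,\lambda)$, including the one in [1].

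## 3 Hidden recoveries

### 3.1 The masking opponent

Fix an integer horizon $T\le\Delta/\lambda$ and an accuracy $\eta\in[0,1]$, and set $b=8\varepsilon\Delta$. The opponent draws independent hidden bits $H_1,\dots,H_{T+1}$, each with mean $3\varepsilon$. Play is divided into episodes, and episode $e$ is a dip if $H_e=1$.

The opponent maintains an episode number $e_n$, a posterior $\pi_n$, and a stored copy $\hat\pi_n$ of that posterior. These depend only on the outcomes and start at $(1,3\varepsilon,3\varepsilon)$. Define the depth, the value, and the forecast by
$$d_n=\frac b{\hat\pi_n},\qquad V_n^H=p_n+b-d_nH_{e_n},\qquad f_n=p_n+b-d_n\pi_n.\tag{3.1}$$
After game $n+1$, Bayes' rule changes the mean of the current bit to
$$\pi'=\pi_n-\frac{\pi_n(1-\pi_n)d_n}{f_n(1-f_n)}\,(Z_{n+1}-f_n).\tag{3.2}$$
The opponent then applies the first applicable rule.

1. If $|\pi'-3\varepsilon|\ge\varepsilon$, the episode ends by an *exit*.
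2. If $|\pi'-\hat\pi_n|\ge\eta\varepsilon$, a correction of size $|b/\pi'-d_n|$ is *requested*. If this episode's requests now total more than $R/2$, the episode ends. Otherwise, set $\pi_{n+1}=\hat\pi_{n+1}=\pi'$.
3. Set $\pi_{n+1}=\pi'$ and $\hat\pi_{n+1}=\hat\pi_n$.

When an episode ends, the state becomes $(e_n+1,3\varepsilon,3\varepsilon)$. Thus $\pi_n,\hat\pi_n\in(2\varepsilon,4\varepsilon)$ and $d_n\in(2\Delta,4\Delta)$. Since $b\le\Delta/2$, the value lies in $(0,q)$ during a dip and in $(q,1)$ otherwise.

**Example 3.1.** Take $\eta=0$, $\lambda=0$ and $R=\infty$. Then $\hat\pi_n=\pi_n$, so $f_n=q+\Delta$. After averaging over $H$, the outcomes are exactly independent Bernoulli$(q+\Delta)$ variables. Yet after every history, the value is below the target with probability greater than $2\varepsilon$. By Lemma B.1, the expected number of recoveries is only $O(\varepsilon T/B)$.

### 3.2 The cost of monotonicity

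Call a procedure *monotone* if, for every $n$, its conditional probability of having selected by time $n$ is nondecreasing in each of $Z_1,\dots,Z_n$. SPAR is monotone. So are the block verifier and the two stationary tests considered in [1].

**Theorem 3.2 (Monotone procedures).** Let $\Psi_0=1+\min\{r,R/\Delta\}$. There are universal constants $c,C>0$ with the following properties.

(a) If $\Psi_0<\infty$ and $\Delta/\lambda\ge CB\Psi_0/\varepsilon$, then a retuned SPAR is $\varepsilon$-valid on $\mathcal E(r,R)$ and $(N,\varepsilon)$-successful on $\mathcal S(\Delta,\lambda)$ for some $N\le CB\Psi_0/\varepsilon$.

(b) If a monotone procedure is $\varepsilon$-valid on $\mathcal E(r,R)$ and $(N,\varepsilon)$-successful at the baseline, then $\min\{N,\Delta/\lambda\}\ge cB\Psi_0/\varepsilon$.

Part (a) is proved in Appendix A.1 and part (b) in Appendix B.3. To improve on this rate, a procedure must sometimes treat an additional win as a reason not to select.

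## 4 Optimal verification

### 4.1 The gated autocorrelation rule

Our procedure centers each outcome at a recent average and correlates it with a filter $h$ of the earlier centered outcomes. A gate stops feeding the filter whenever $|h|$ is large. Selection takes place at a privately chosen time when the gate is open.

---

**Algorithm 1: one stage of the gated autocorrelation rule**

**Input:** target $q$, rise bound $R<\infty$, margin $0<\gamma\le w/2$, and tolerance $0<\beta\le1/16$.

1. Set $M=2\lceil512/\beta\rceil$, $y=\log(3M/\beta)$ and $R'=R+\gamma M$. Let $s$ be the least integer for which $n=Ms$ and $\Theta=\beta\gamma^2n$ satisfy
$$\Theta\ge1000\left[wyM+R'+w(R'/\gamma)^{2/3}(y/\beta)^{1/3}\right].\tag{4.1}$$
Set
$$\sigma=\min\left\{4w,\ \frac{\Theta}{24\sqrt{nwy}}\right\},\qquad \alpha=\frac{\sigma^2}{16w}.$$

2. Number the stage's games $1-s,\dots,n$. For $0\le j\le M$, segment $j$ consists of games $(j-1)s+1,\dots,js$ and has mean outcome $\bar Z_j$. Draw a private $I$ uniformly from $\{1,\dots,n/2\}$. Set $h_0=Q_0=0$ and play segment $0$.

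3. For $j=1,\dots,M$:

   (a) If $\bar Z_{j-1}\notin[q,q+6\gamma]$ or $Q_{(j-1)s}>\Theta$, play out the rest of the stage without selecting.

   (b) Otherwise, for each $t$ in segment $j$, set $g_t=\mathbf 1\{|h_{t-1}|\le\sigma\}$. If $g_1+\dots+g_t=I$, stop and select before game $t$. If not, play game $t$, let $m_t$ be the point of $[q+\gamma,q+5\gamma]$ nearest to $\bar Z_{j-1}$, and set
$$X_t=Z_t-m_t,\qquad Q_t=Q_{t-1}+h_{t-1}X_t,\qquad h_t=(1-\alpha)h_{t-1}+\alpha g_tX_t.\tag{4.2}$$

---

The full rule runs consecutive stages with
$$\gamma_k=2^{k-1}\Delta,\qquad \beta_k=2^{-k/2}\varepsilon/64,\tag{4.3}$$
for all $k\ge0$ with $\gamma_k\le w/2$. It abstains if no stage selects. The stages are needed because values in $\mathcal S(\Delta,\lambda)$ may rise far above $q+\Delta$.

The gate keeps $h$ bounded, which limits the effect of the opponent's corrections on $Q$. Dips at closed gates may go unnoticed, but the rule never selects at those times.

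### 4.2 Upper bounds

**Theorem 4.1.** There is a universal constant $C$ such that, if $\Psi<\infty$ and $\Delta/\lambda\ge CB\Psi/\varepsilon$, then
$$N^\star\le CB\Psi/\varepsilon.$$
This is attained by the retuned SPAR or the gated autocorrelation rule, whichever has the shorter horizon.

The proof is in Appendices A.2 and A.3.

### 4.3 Lower bounds

**Theorem 4.2.** There is a universal constant $c>0$ such that every procedure that is $\varepsilon$-valid on $\mathcal E(r,R)$ and $(N,\varepsilon)$-successful at the baseline satisfies
$$\min\{N,\Delta/\lambda\}\ge cB\Psi/\varepsilon.$$
Hence $N^\star\ge cB\Psi/\varepsilon$, and $N^\star=\infty$ if $\Delta/\lambda<cB\Psi/\varepsilon$.

The proof is in Appendices B.1 and B.2. Together, the two theorems establish (1.1).

### 4.4 Oblivious opponents

An environment is *oblivious* if its values form a deterministic sequence.

**Proposition 4.3.** Fix $q$, $\varepsilon$ and $R\in(0,\infty)$. Require validity only on the oblivious members of $\mathcal E(\infty,R)$, and success only at the constant value $q+\Delta$. As $\Delta\to0$, the minimax budget is of order $\Delta^{-5/2}$, with constants depending on $q,\varepsilon,R$.

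The two bounds are proved in Appendices A.4 and B.4. With these parameters fixed and this success requirement, the results compare as follows.

| Opponent | Procedures allowed | Budget |
|---|---|---|
| Adaptive and persistent [1] | All | $\Delta^{-2}$ |
| Oblivious, rise at most $R$ | All | $\Delta^{-5/2}$ |
| Adaptive, rise at most $R$ | All | $\Delta^{-8/3}$ |
| Adaptive, rise at most $R$ | Monotone | $\Delta^{-3}$ |

## 5 Discussion

The way size is measured matters. If only the part of each rise lying above $q$ is charged, and $r=\infty$, the budget has order $(B/\varepsilon)(1+R/\Delta)$ for every $R$. The upper-bound proof in Appendix A.1 is unchanged. For the lower bound, use the environments constructed in Appendix B for $\mathcal E(\lfloor R/(2\Delta)\rfloor,\infty)$. They rise above $q$ only at recoveries, and by at most $2\Delta$ each time. The two-thirds regime therefore comes from making the opponent pay for its corrections.

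We have treated verification of one strategy and have not optimized the constants. Combining these bounds sharply with a search among many strategies remains open. So does the dependence of the oblivious budget on $\varepsilon$ and $R$.

## A Proofs of the upper bounds

### A.1 Proof of Theorem 3.2(a)

We first recall SPAR with target $q'$, tilt $\delta$, cap $\kappa$ and horizon $N$. Starting from $\mathcal K_0=\kappa$ and $S_0=0$, it computes
$$\tilde{\mathcal K}_t=\mathcal K_{t-1}\left(1+\frac{\delta(Z_t-q')}{q'(1-q')}\right),\qquad \mathcal K_t=\min\{\kappa,\tilde{\mathcal K}_t\},\qquad S_t=S_{t-1}+[\tilde{\mathcal K}_t-\kappa]_+ .$$
It selects when $S_t$ reaches a private uniform threshold in $[0,1]$. By induction, $\mathcal K_t$ and $S_t$ are nondecreasing in each outcome, so SPAR is monotone.

Lemma B.2 of [1] states the following. Suppose that $0<\delta<(1-q')/2$, that $N\delta^2/[2q'(1-q')]\ge1/\kappa$, and that $V_t\ge q'+2\delta$ for all $t\le N$. Then SPAR selects with probability at least $1-e^{-1/\kappa}$.

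Take
$$k=1+\min\{r,4R/\Delta\},\quad q'=q+\Delta/4,\quad \delta=\Delta/4,\quad \kappa=\frac{\varepsilon}{2k},\quad N=\lceil32B/\kappa\rceil.$$
If $\lambda N\le\Delta/4$, the quoted lemma gives success, because $q'(1-q')\le v$ and $e^{-1/\kappa}\le\varepsilon$.

For validity, we apply the argument of [1] once per spell. A spell begins when the value is below $q$ and ends when it next exceeds $q'$. Each completed spell uses one recovery and a rise of at least $\Delta/4$, so at most $k$ spells begin.

Suppose that a spell begins at time $\theta$. The increment of $S$ at $\theta$, plus $\mathcal K_\theta$, is at most $2\kappa$. Until the spell ends, $\mathcal K+S$ is a supermartingale, so the expected further increase of $S$ is at most $\mathcal K_\theta$. The probability of an incorrect selection is therefore at most
$$\mathbb E\sum_{t=1}^N(S_t-S_{t-1})\mathbf 1\{V_t<q\}\le2\kappa k=\varepsilon.\qquad\square$$

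### A.2 Analysis of one stage

Use the stage's numbering of games, and define $m_t,g_t,X_t,h_t,Q_t$ for all $1\le t\le n$, whatever the procedure decides. Call the stage *calm* if its values lie in $[q+\gamma,q+5\gamma]$ and have total variation at most $4\gamma$.

**Lemma A.1.** In any environment, there is an event $G$, determined by the outcomes, with $\mathbb P(G)\ge1-\beta$ and the following properties.

(a) If the total rise is at most $R$, then on $G$ the probability over $I$ of an incorrect selection is at most $17\beta$.

(b) On $G$, a calm stage selects for every $I$.

*Proof.* Put $\mu_t=V_{t-1}-m_t$ and $\xi_t=Z_t-V_{t-1}$, so that $X_t=\mu_t+\xi_t$. Note that $q+\gamma\le m_t\le1$.

*Step 1: Parameter inequalities.* We have $\alpha\le\sigma/4$ and $\alpha<1$, so (4.2) gives $|h_t|\le2\sigma$. Moreover,
$$6\sigma\sqrt{nwy}\le\frac\Theta4,\qquad \frac{10\sigma R'}{\alpha}\le\frac\Theta4,\qquad \sigma^2n\ge1024\,\Theta.\tag{A.1}$$
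The first inequality follows from the definition of $\sigma$. The second is equivalent to $\sigma\Theta\ge640wR'$. We check the second and third in two cases.

If $\sigma=4w$, the second follows from $\Theta\ge1000R'$. The third follows from $\sigma^2n=16w^2\Theta/(\beta\gamma^2)$.

Otherwise, substituting $n=\Theta/(\beta\gamma^2)$ turns the second into
$$\Theta^3\ge15360^2\,w^3(R'/\gamma)^2\,y/\beta,$$
which follows from (4.1). The third follows from $\sigma^2n=\Theta^2/(576wy)\ge M\Theta$.

*Step 2: Concentration.* For predictable $c_t\in[-1,1]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E_{t-1}e^{c_t\xi_t}\le\exp\{c_t^2(1-V_{t-1})\}.$$
By Ville's inequality, with probability at least $1-e^{-y}$,
$$\sum_{u\le t}c_u\xi_u\le\sum_{u\le t}c_u^2(1-V_{u-1})+y\qquad\text{for all }t.\tag{A.2}$$
We apply this in three ways.

First, take $c_t=\pm\theta$ on one segment and zero elsewhere, where $\theta=\sqrt{y/(sw)}$. Put $\zeta=4\theta w$. By (4.1), $n\zeta^2\le0.016\,\Theta$, so $\zeta\le\gamma$ and $\theta\le1/8$. If $\bar V_j$ is the average of $V_{t-1}$ over segment $j$, then (A.2) gives
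$$|\bar Z_j-\bar V_j|\le\theta(1-\bar V_j)+\theta w.$$
When either average is at least $q$, we have $1-\bar V_j\le w+|\bar Z_j-\bar V_j|$. Hence
$$|\bar Z_j-\bar V_j|\le\zeta\qquad\text{whenever }\max\{\bar Z_j,\bar V_j\}\ge q.\tag{A.3}$$

From now on, sums start at game $1$. Second, take $c_t=\pm\sqrt{y/(nw)}\,h_{t-1}/(2\sigma)$, with and without an additional factor $g_t$. Whenever $\sum_{u\le t}(1-V_{u-1})\le2nw$, we obtain
$$\max\left\{\Bigl|\sum_{u\le t}h_{u-1}\xi_u\Bigr|,\ \Bigl|\sum_{u\le t}g_uh_{u-1}\xi_u\Bigr|\right\}\le6\sigma\sqrt{nwy}\le\frac\Theta4.\tag{A.4}$$

Third, take $c_t=g_t\mu_t\mathbf 1\{|\mu_t|\le w\}/w$. In a calm stage the indicator is always one, and
$$\sum_{u\le t}g_u\mu_u\xi_u\le\sum_{u\le t}\mu_u^2+wy.\tag{A.5}$$

We need one more supermartingale. Write $a=\mu_t/(2w)$. Since $1-V_{t-1}=1-m_t-\mu_t$,
$$\log\mathbb E_{t-1}e^{-aX_t}\le(1-m_t)(e^a-1-a)-\mu_t(e^a-1)\le-\tfrac12\mu_t(e^a-1).$$
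The last step uses $1-m_t\le w$ and $0\le e^a-1-a\le a(e^a-1)$. The final expression is never positive. If $V_{t-1}<q$, then $\mu_t\le-\gamma$ and the expression is at most $-\gamma^2/(8w)$.

Let $F_t=\sum_{u\le t}g_u\mathbf 1\{V_{u-1}<q\}$ count the open gates at which selection would be incorrect. We have shown that
$$\exp\left\{\frac1{2w}\Bigl(\frac{\gamma^2}4F_t-\sum_{u\le t}g_u\mu_uX_u\Bigr)\right\}$$
is a supermartingale. Thus, with probability at least $1-e^{-y}$,
$$\frac{\gamma^2}4F_t\le\sum_{u\le t}g_u\mu_uX_u+2wy\qquad\text{for all }t.\tag{A.6}$$

Let $G$ be the intersection of these $2(M+1)+6\le3M$ events. Then $\mathbb P(G)\ge1-\beta$. We work on $G$ for the rest of the proof.

*Step 3: A pathwise identity.* By (4.2), $h_{u-1}=g_uX_u-(h_u-h_{u-1})/\alpha$. Multiplying by $\mu_u$ and summing by parts gives
$$Q_t=\sum_{u\le t}g_u\mu_uX_u+\sum_{u\le t}h_{u-1}\xi_u+\frac1\alpha\left[\sum_{u<t}(\mu_{u+1}-\mu_u)h_u-\mu_th_t\right].$$
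Call $t$ *regular* if
$$\sum_{u\le t}(1-V_{u-1})\le2nw\qquad\text{and}\qquad|\mu_t|+\sum_{u<t}|\mu_{u+1}-\mu_u|\le5R'.$$
For regular $t$, the bound $|h_u|\le2\sigma$, together with (A.1) and (A.4), gives
$$\Bigl|Q_t-\sum_{u\le t}g_u\mu_uX_u\Bigr|\le\frac\Theta2.\tag{A.7}$$

*Step 4: Validity.* Let $J\le M$ be the number of checks in step 3(a) that pass before the first failure. Selection is possible only in segments $1,\dots,J$. Suppose that $J\ge3$, and put $t=(J-2)s$. Then $Q_t\le\Theta$. By (A.3), $\bar V_j\in[q-\gamma,q+7\gamma]$ for $j\le J-1$. This gives the first condition for regularity.

Some game in segment $0$ has value at most $q+7\gamma$, and some game in segment $J-1$ has value at least $q-\gamma$. Between them, the value rises by at most $R$ and therefore falls by at most $R+8\gamma$. It also stays in $[q-\gamma-R,\,q+7\gamma+R]$. The references $m_u$ have total variation at most $4\gamma M$. Consequently,
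$$|\mu_t|+\sum_{u<t}|\mu_{u+1}-\mu_u|\le(R+6\gamma)+(2R+8\gamma)+4\gamma M\le5R'.$$
So $t$ is regular, and (A.6) and (A.7) yield
$$F_t\le\frac4{\gamma^2}\Bigl(\frac32\Theta+2wy\Bigr)\le8\beta n.$$

For every $J$, it follows that $F_{Js}\le8\beta n+2s$. Each open gate is chosen with probability at most $2/n$. An incorrect selection thus has probability at most $16\beta+4/M\le17\beta$.

*Step 5: Success.* Suppose that the stage is calm. By (A.3), every $\bar Z_j$ lies in $[q,q+6\gamma]$. Every $t$ is regular, since $|\mu_t|\le4\gamma$ and $\mu$ has total variation at most $4\gamma(M+1)$.

Let $o_j$ be the variation of the values over segments $j-1$ and $j$. Then $o_j\le4\gamma$ and $\sum_jo_j\le8\gamma$. Projecting $\bar Z_{j-1}$ onto $[q+\gamma,q+5\gamma]$ does not increase its distance from the value, so $|\mu_t|\le\zeta+o_j$ on segment $j$. Therefore
$$\sum_{t\le n}\mu_t^2\le2n\zeta^2+64s\gamma^2\le0.032\,\Theta+\frac{64\Theta}{\beta M}\le\frac\Theta8.\tag{A.8}$$
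By (A.5) and (A.7), $Q_t\le\Theta/4+wy+\Theta/2\le\Theta$. All checks therefore pass.

It remains to count the open gates. Squaring the recursion for $h_t$, summing, and using $2\alpha-\alpha^2\ge\alpha$ gives
$$\sum_{t\le n}h_{t-1}^2\le2\Bigl|\sum_{t\le n}g_th_{t-1}X_t\Bigr|+\alpha\sum_{t\le n}X_t^2.$$
Since $X_t^2\le(1-Z_t)+w$ and every $\bar Z_j\ge q$, the last term is at most $2\alpha nw=\sigma^2n/8$. By Cauchy–Schwarz, (A.4), (A.8) and (A.1),
$$\sum_{t\le n}h_{t-1}^2\le2\sigma\sqrt{n\Theta/8}+\frac\Theta2+\frac{\sigma^2n}8<\frac{\sigma^2n}2.$$
Fewer than $n/2$ gates are closed, so the $I$th open gate is reached. $\square$

### A.3 Proof of Theorem 4.1

Let $R<\infty$, and let $N$ be the total length of the stages in (4.3). Their starting times are deterministic. By Lemma A.1(a), the probability of an incorrect selection is at most $18\sum_k\beta_k\le\varepsilon$.

For success, suppose that $\lambda N\le\Delta/2=\gamma_0$. The falls of the value then total at most $\gamma_0$, so every selection is correct. Along any path, let $k$ be the first stage that ends with value below $q+4\gamma_k$. Such a stage exists because the last stage has $4\gamma_k>w$.

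Stage $k$ starts with value at least $q+2\gamma_k$, and its falls total at most $\gamma_k$. Its values therefore lie in $[q+\gamma_k,q+5\gamma_k]$. Its variation equals its net change plus twice its falls, which is at most $4\gamma_k$. Thus it is calm. On the intersection of the events $G$ for all stages, the rule selects in stage $k$ at the latest. This intersection has probability at least $1-\varepsilon$.

Finally, $M\lesssim1/\beta$, $1\le y\lesssim\log(1/\beta)$ and $\gamma\le w$. By (4.1), the length of a stage is at most a constant times
$$\frac{wy}{(\beta\gamma)^2}+\frac R{\beta\gamma^2}+\frac{wR^{2/3}y^{1/3}}{(\beta\gamma^2)^{4/3}}.$$
Both $\beta_k\gamma_k$ and $\beta_k\gamma_k^2$ grow geometrically, while $y_k\lesssim\log(1/\varepsilon)+k$. Summing over stages gives
$$N\lesssim\frac B\varepsilon\left[\omega+\frac Rv+\Bigl(\frac R\Delta\Bigr)^{2/3}\omega^{1/3}\right].$$
If $R/\Delta\ge\omega$, the first term is at most the third, and taking the better of this rule and SPAR proves the theorem. If $R/\Delta<\omega$ or $R=\infty$, then $\Psi=\Psi_0$ and Theorem 3.2(a) suffices. $\square$

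### A.4 The upper bound in Proposition 4.3

Take $k=\lceil a/\Delta\rceil$ blocks of $\ell=\lceil\Delta^{-3/2}\rceil$ games, where $a$ is a large constant depending on $\varepsilon$ and $R$. Put $X_t=Z_t-q-\Delta$ and $\mu_t=\mathbb EX_t$, and define
$$W_i=\frac1{\ell(\ell-1)}\sum_{t\ne t'\text{ in block }i}X_tX_{t'},\qquad u=\frac{\varepsilon k\Delta^2}{64}.$$
Draw $\tau$ uniformly from $\{0,\dots,k\ell-1\}$ and let $j=\lfloor\tau/\ell\rfloor$. Select at time $\tau$ if $W_1+\dots+W_j\le u$, and abstain otherwise.

In an oblivious environment the outcomes are independent. Let $\bar\mu_i$ and $o_i\le1$ be the average and the range of $\mu_t$ on block $i$. The total variation of the values is at most $2R+1$, so $\sum_io_i\le2R+1$. We have
$$\mathbb EW_i=\bar\mu_i^2-\frac{\sum_t(\mu_t-\bar\mu_i)^2}{\ell(\ell-1)}\ge\bar\mu_i^2-\frac{o_i}{\ell-1}.$$
With $\xi_t=X_t-\mu_t$,
$$\ell(\ell-1)(W_i-\mathbb EW_i)=2\sum_t(\ell\bar\mu_i-\mu_t)\xi_t+\sum_{t\ne t'}\xi_t\xi_{t'},$$
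which gives $\operatorname{Var}W_i\lesssim\bar\mu_i^2/\ell+\ell^{-2}$.

Let $\Gamma_j=\sum_{i\le j}\bar\mu_i^2$. Since $u\ell\to\infty$, the mean of $W_1+\dots+W_j$ is at least $\Gamma_j-u$ for small $\Delta$. If $\Gamma_j\ge4u$, Chebyshev's inequality bounds the conditional selection probability by a constant times
$$\frac1{u\ell}+\frac k{(u\ell)^2}\le o(1)+\frac{64^2}{\varepsilon^2a}.$$
For large $a$ and small $\Delta$, that probability is at most $\varepsilon/2$. The same estimate bounds the probability of abstaining at the constant value $q+\Delta$, which proves success.

A block containing a below-target value has $o_i\ge\Delta/2$ or $\bar\mu_i^2\ge\Delta^2/4$. For large $a$, the number of such blocks with $\Gamma_{i-1}<4u$ is at most
$$\frac{4R+2}\Delta+\frac{16u}{\Delta^2}+1\le\frac{\varepsilon k}2.$$
Game $\tau+1$ falls in one of them with probability at most $\varepsilon/2$. Adding the two error probabilities proves validity. $\square$

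## B Proofs of the lower bounds

Fix a procedure that is $\varepsilon$-valid on $\mathcal E(r,R)$ and $(N,\varepsilon)$-successful at the baseline. Set
$$T=\min\{N,\lfloor\Delta/\lambda\rfloor\},\qquad A=\{\text{the procedure selects by time }T\}.$$
After time $\lfloor\Delta/\lambda\rfloor$, the baseline is below $q$. Its law $\mathbb P_0$ therefore satisfies $\mathbb P_0(A)\ge1-\varepsilon$.

Let $\mathbb P$ be the joint law of the hidden bits, the seed and $T$ outcomes under the masking opponent. Let $N_{\rm ex}$ be the number of exits and $D$ the total size of all requested corrections.

### B.1 The cost of masking

**Lemma B.1.** Given $Z_{1:n}$, the hidden bits are independent. The current bit has mean $\pi_n$, and each earlier bit has mean at most $9\varepsilon$. Moreover,
$$\mathbb EN_{\rm ex}\le\frac{320T}B,\qquad \mathbb ED\le\min\left\{\frac{640\Delta T}{\eta B},\ 64\Delta^2T\right\}.\tag{B.1}$$
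The laws of the seed and the outcomes satisfy
$$\mathrm{KL}(\mathbb P,\mathbb P_0)\le20\eta^2\varepsilon^2T/B.\tag{B.2}$$

*Proof.* Episodes and depths are functions of the outcomes. The likelihood of a fixed outcome sequence thus factors over episodes, and each factor involves only that episode's bit. This proves conditional independence. Bayes' rule and induction identify $\pi_n$ as the current posterior and $f_n$ as $\mathbb P(Z_{n+1}=1\mid Z_{1:n})$.

By (3.1),
$$|f_n-p_n|=d_n|\hat\pi_n-\pi_n|\le4\eta\varepsilon\Delta.$$
In particular, $f_n$ and $p_n$ lie in $[q-\Delta/4,\,q+4\Delta/3]$. Every $f$ in this interval satisfies
$$f(1-f)\ge\tfrac{31}{32}\cdot\tfrac56\,v\ge\tfrac45v.\tag{B.3}$$
The chain rule and the bound $\mathrm{kl}(f,p)\le(f-p)^2/[p(1-p)]$ now give (B.2).

Let $\delta_{n+1}=\pi'-\pi_n$ be the increment in (3.2), before any reset. These increments are martingale differences for the filtration of the outcomes. Since $\pi_nd_n\le16\varepsilon\Delta$, (B.3) gives
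$$|\delta_{n+1}|\le\frac{20\varepsilon\Delta}v\le5\varepsilon,\qquad \mathbb E\delta_{n+1}^2\le\frac{320\varepsilon^2}B,\qquad \mathbb E|\delta_{n+1}|\le32\varepsilon\Delta.$$
An earlier bit keeps the posterior it had when its episode ended, which is at most $4\varepsilon+5\varepsilon$.

Cut $\{1,\dots,T\}$ at any increasing sequence of stopping times, and let $\Sigma_1,\Sigma_2,\dots$ be the sums of $\delta_t$ over the resulting intervals. Orthogonality of martingale increments gives
$$\mathbb E\sum_i\Sigma_i^2\le320\varepsilon^2T/B.$$
First cut at the ends of episodes. Each exit has $|\Sigma_i|\ge\varepsilon$, which proves the bound on $\mathbb EN_{\rm ex}$.

Next cut at requests as well. Each interval then starts with $\hat\pi=\pi$. An interval ending in a request has $|\Sigma_i|=|\pi'-\hat\pi_n|\ge\eta\varepsilon$, and the size of that request is at most
$$\frac{b|\Sigma_i|}{4\varepsilon^2}=\frac{2\Delta}{\varepsilon}|\Sigma_i|.$$
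Using $|\Sigma_i|\le\Sigma_i^2/(\eta\varepsilon)$ gives the first bound on $\mathbb ED$. Using $\sum_i|\Sigma_i|\le\sum_t|\delta_t|$ gives the second. $\square$

The class $\mathcal E(r,R)$ constrains every path, whereas Lemma B.1 bounds expectations. The next lemma connects the two. We read $D/R$ as zero when $D=0$ or $R=\infty$.

**Lemma B.2.** Suppose that $R>0$ or $\eta=1$. With $k_\star=\max\{1,\min\{r,R/(16\Delta)\}\}$,
$$\mathbb P(A)-\frac12\le\mathbb EY,\qquad\text{where }Y=\frac{9\varepsilon N_{\rm ex}}{k_\star}+\frac{54\varepsilon D}R.\tag{B.4}$$

*Proof.* Call $H$ *affordable at time $n$* if $V_0^H,\dots,V_n^H$ has at most $r$ recoveries and total rise at most $R$. For each fixed $H$, define an environment that follows $V^H$ while $n\le T$ and $H$ is affordable, and afterwards keeps its last value. This environment belongs to $\mathcal E(r,R)$.

On an affordable history, this environment and $V^H$ give the same probabilities and the same values. Averaging validity over $H$ therefore yields
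$$\varepsilon\ge\mathbb P(A,\ H_{e_\tau}=1,\ H\text{ is affordable at }\tau).\tag{B.5}$$

Fix $n\le T$. Let $k=\sum_{e<e_n}H_e$, and let $D_e$ be the total requested in episode $e$. By time $n$ there have been at most $k$ recoveries. Since $p_n$ is nonincreasing, the total rise is at most
$$4\Delta k+\sum_{e<e_n}H_eD_e+\frac R2.$$
The three terms cover the ends of earlier dips, the corrections within them, and the corrections in the current episode. If $H$ is not affordable, then either $k\ge k_\star$ or $\sum_{e<e_n}H_eD_e>R/4$.

At most $2D/R$ episodes end under rule 2, so $e_n-1\le N_{\rm ex}+2D/R$. Condition on the seed, on $Z_{1:n}$, and on $H_{e_n}=1$. By Lemma B.1 and Markov's inequality, the conditional probability that $H$ is not affordable is at most
$$\frac{9\varepsilon(e_n-1)}{k_\star}+\frac{36\varepsilon}R\sum_{e<e_n}D_e\le Y.$$
The event $A\cap\{\tau=n\}$ is determined by the seed and $Z_{1:n}$, and $\pi_n>2\varepsilon$. Summing over $n$ in (B.5) gives $\varepsilon\ge2\varepsilon(\mathbb P(A)-\mathbb EY)$. $\square$

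### B.2 Proof of Theorem 4.2

Put $x=\varepsilon T/B$. We must show that $x\gtrsim\Psi$. Choose
$$\eta^2=\min\left\{1,\ \frac{\omega}{500x}\right\},$$
with $\eta=1$ if $x=0$. If $\eta=1$, no correction is ever requested, so $D=0$. If $\eta<1$, then $x>\omega/500>1/12$, which already proves the claim when $R=0$. We may therefore apply Lemma B.2.

By (B.2), $\mathrm{KL}(\mathbb P,\mathbb P_0)\le\frac1{25}\log(1/\varepsilon)$. If $\mathbb P(A^c)\ge1/4$, data processing would give
$$\mathrm{KL}(\mathbb P,\mathbb P_0)\ge\mathrm{kl}(1/4,\varepsilon)\ge\tfrac14\log(1/\varepsilon)-0.563>\tfrac1{25}\log(1/\varepsilon),\tag{B.6}$$
where the last step uses $\varepsilon\le1/16$. Hence $\mathbb P(A)>3/4$. By (B.4), one of the two terms of $Y$ has expectation at least $1/8$.

If it is the first term, (B.1) gives $2880x/k_\star\ge1/8$. Then $x\gtrsim\Psi_0\ge\Psi$.

If it is the second term, then $\eta<1$, so $x>1/12$. In this case (B.1) gives
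$$\frac R{432}\le\varepsilon\,\mathbb ED\le\min\left\{640\Delta x\sqrt{\frac{500x}\omega},\ 64vx\right\}.$$
It follows that
$$x\gtrsim1+\Bigl(\frac R\Delta\Bigr)^{2/3}\omega^{1/3}+\frac Rv\ge\Psi.\qquad\square$$

### B.3 Proof of Theorem 3.2(b)

Take $\eta=1$, so that $d_n=8\Delta/3$ and $D=0$. Add $b/3$ to both $V_n^H$ and $f_n$ in (3.1). Values in a dip are then at most $q-\Delta$, and
$$f_n-p_n=\frac{4b}3-\frac{b\pi_n}{3\varepsilon}\in(0,\Delta/3).$$
Inequality (B.3) still holds. The proofs of (B.1) and (B.4) are therefore unchanged.

Since $f_n\ge p_n$ after every history, common uniform variables couple the outcomes under $\mathbb P$ above those under $\mathbb P_0$. Monotonicity gives $\mathbb P(A)\ge\mathbb P_0(A)>3/4$. By (B.1) and (B.4),
$$\frac{2880\,\varepsilon T}{Bk_\star}\ge\frac14.$$
Hence $T\gtrsim B\Psi_0/\varepsilon$. $\square$

### B.4 The lower bound in Proposition 4.3

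Here validity is assumed only against oblivious environments, and constants may depend on $q,\varepsilon,R$. Suppose that a procedure succeeds with $T=N\le c\Delta^{-5/2}$.

Replace the episodes by fixed blocks of length $\ell=\lceil\Delta^{-3/2}\rceil$. With the same hidden bits and $d=8\Delta/3$, set
$$V_n^H=q+\Delta+d\bigl(3\varepsilon-H_{1+\lfloor n/\ell\rfloor}\bigr),\qquad n\le N,$$
and keep the value constant afterwards. For each $H$, this sequence is deterministic. Its total rise is at most $dN/\ell\le3c$, which is at most $R$ for small $c$.

Within a block, the posterior $\pi_n$ of the current bit is a martingale starting at $3\varepsilon$. By (3.2), its increments are $O(\Delta)$, so $\mathbb E(\pi_n-3\varepsilon)^2=O(\ell\Delta^2)$. The forecast differs from $q+\Delta$ by $d(3\varepsilon-\pi_n)$. The chain rule gives
$$\mathrm{KL}(\mathbb P,\mathbb P_0)=O(N\ell\Delta^4)=O(c).$$
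For small $c$, (B.6) again implies $\mathbb P(A)>3/4$.

Azuma's inequality and a union bound give, for some $c'>0$,
$$\mathbb P\Bigl(\min_{n\le N}\pi_n<2\varepsilon\Bigr)\le N\exp\Bigl(-\frac{c'}{\ell\Delta^2}\Bigr)=o(1).$$
The probability of an incorrect selection, averaged over $H$, is therefore
$$\mathbb E[\mathbf 1_A\pi_\tau]\ge2\varepsilon\bigl(\tfrac34-o(1)\bigr)>\varepsilon$$
for small $\Delta$. Some oblivious environment thus violates validity. $\square$
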